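# L Streams per User Reach the Whole Dominant Face of the Complex L-User Gaussian MIMO MAC Without Time Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel coding scheme for compute-forward multiple access (CFMA-PCS) of Zhang, Evans and Zhu uses one scalar codebook per spatial stream. They give channel-dependent conditions under which it attains the two-user sum capacity. We show that the scheme achieves much more when each user rotates its streams, which leaves the input covariances unchanged. On any complex $L$-user Gaussian MIMO multiple access channel (MAC), suppose every input covariance has rank at least $L$. Then every point of the corresponding dominant face is attained exactly by one rotation per user and one successive cancellation order. The rank $L$ cannot be lowered for successive cancellation, and general integer combinations can lower it by at most a factor $O(\log L)$. For real channels we prove the same threshold when the common rank is a power of two. For two users, real or complex, an explicit construction covers the dominant face unless both ranks equal one.

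**Index Terms:** CFMA, MIMO MAC, successive cancellation, unitary precoding, Borsuk–Ulam theorem.

## I. Introduction

When several transmitters share a receiver, successive interference cancellation (SIC) separates them using only single-user decoders. Decoding the users one after another, however, reaches only the corner points of the dominant face of the rate region. The other points, such as an equal-rate point, are classically reached by joint decoding, time sharing or rate splitting.

Compute-and-forward [1] offers another route, in which the receiver decodes integer combinations of lattice codewords. Compute-forward multiple access (CFMA) [2] achieves the whole capacity region of the scalar two-user MAC in this way, once both signal-to-noise ratios exceed $1+\sqrt2$.

Zhang, Evans and Zhu [3] carry CFMA over to two multi-antenna users. Their parallel coding scheme (PCS) gives each spatial stream its own codebook and uses Cholesky factors as precoders. Their sufficient condition for the sum capacity can fail even at high power. They point out, for their serial scheme, that other precoders realize the same covariance, and they suggest an extension to more users. We ask how much of the dominant face CFMA-PCS can reach when this freedom is fully used.

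### A. Related work

The scheme in [3] builds on the successive computation results of [2] and [4] for single-antenna users. Beyond two users, those papers obtain particular sum-rate-optimal points under conditions on the channel.

Rate splitting [5], [6] covers the dominant face of scalar Gaussian and discrete channels by adding up to $L-1$ virtual users. The proof in [6] is also topological. We add no codebook to those that stream-wise transmission already needs at a corner point.

For the MIMO MAC, the optimality of SIC at corner points is due to Varanasi and Guess [7]. The design methods in [8], [9] decode each user as a block and time-share between user orders when one order is insufficient. Unitary precoders are known to redistribute rate among the streams of one transmitter [10], [11]. Here they move rate between different transmitters.

Our proof uses the Lovász extension [12] and standard equivariant topology [13]–[17]. Forcing zeros by characteristic classes is a classical method [18], and An and Đoković [19] use it to create zero patterns by unitary similarity. The new difficulty here is that the set of correlations that must vanish changes with the rotation.

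### B. Paper contributions

- For complex channels with all covariance ranks at least $L$, rotations and one SIC order attain any point of the dominant face, at any power. For real channels the same holds under a divisibility condition on the ranks (Theorem 1).
- For two users, we give explicit rotations whenever one rank is at least two (Theorem 2).
- With $t<L$ antennas per user, rotations and SIC can fail. With $t<L\log(3/2)/\log(1+L/2)$, CFMA-PCS can fail for all integer coefficients, scalings and precoders (Theorem 3).
- On the example channel of [3, Table I], we obtain the entire capacity region at every power where that table reports a failure.

## II. System Model

Let $\mathbb F=\mathbb R$ and $\kappa=1/2$, or let $\mathbb F=\mathbb C$ and $\kappa=1$. In the real case, "unitary" means orthogonal. There are $L\ge2$ users with $t$ antennas each, and the receiver observes

$$\mathbf y=\sum_{l=1}^L\mathbf H_l\mathbf x_l+\mathbf z .$$

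The matrices $\mathbf H_l\in\mathbb F^{r\times t}$ are fixed and known to all terminals, and $\mathbf z$ is standard Gaussian over $\mathbb F$. User $l$ has input covariance $\mathbf K_l$ with $\operatorname{tr}\mathbf K_l\le P$ and rank $t_l$. We write $|\cdot|$ for the determinant of a matrix.

For given covariances, the rate region consists of the nonnegative tuples with

$$\sum_{l\in S}R_l\le\kappa\log\Big|\mathbf I+\sum_{l\in S}\mathbf H_l\mathbf K_l\mathbf H_l^H\Big|\quad\text{for all }S\subseteq\{1,\dots,L\}. \tag{1}$$

Its *dominant face* $\mathcal F$ is the part where the constraint for the full set is tight. It is the convex hull of the $L!$ corner points, and every point of the region is dominated by a point of $\mathcal F$ [20]. The capacity region is the union of the regions (1) over all admissible covariances, and it is convex [21].

## III. CFMA-PCS with Rotations

### A. Transmission scheme and achievable rates

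Fix $\mathbf B_l\in\mathbb F^{t\times t_l}$ with $\mathbf B_l\mathbf B_l^H=\mathbf K_l$. User $l$ encodes $t_l$ independent unit-power streams $\mathbf c_l$ and sends $\mathbf x_l=\mathbf B_l\mathbf Q_l\mathbf c_l$. The unitary matrix $\mathbf Q_l$ is the same in every channel use. Let $\mathcal G$ be the compact group of all matrices $\mathbf Q=\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_L)$.

Number the streams $1,\dots,N$, where $N=\sum_lt_l$, and let $o(i)$ be the user that owns stream $i$. Define

$$\mathbf V=[\mathbf v_1\cdots\mathbf v_N]=\begin{bmatrix}\mathbf H_1\mathbf B_1\ \cdots\ \mathbf H_L\mathbf B_L\\ \mathbf I_N\end{bmatrix}\mathbf Q,\qquad \mathbf J=\mathbf V^H\mathbf V\succeq\mathbf I .$$

All variances below are computed with independent standard Gaussian symbols $c_i$. Given $\mathbf y$ and the streams outside a set $S$, the streams in $S$ have covariance $(\mathbf J_S)^{-1}$, where $\mathbf J_S$ is the principal submatrix on $S$.

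CFMA-PCS chooses scalings $\beta_i>0$ and a nonsingular integer matrix $\mathbf A=(a_{ji})$, with Gaussian integers in the complex case. The receiver decodes $u_j=\sum_ia_{ji}\beta_ic_i$ for $j=1,\dots,N$ in turn. The stream rates of [3, Sec. IV-B], written for $L$ users and either field, are

$$r_i=\min_{j:\,a_{ji}\ne0}\kappa\log^+\frac{\beta_i^2}{\sigma_j^2},\qquad \sigma_j^2=\operatorname{Var}(u_j\mid\mathbf y,u_1,\dots,u_{j-1}). \tag{2}$$

When $\mathbf A$ is a permutation matrix, this is SIC in some order $\pi$ of the streams, which may interleave the users. Then (2) becomes

$$r_i^\pi(\mathbf Q)=2\kappa\log\operatorname{dist}\big(\mathbf v_i,\ \operatorname{span}\{\mathbf v_j: j\text{ is decoded after }i\}\big). \tag{3}$$

These are the usual achievable MMSE-SIC rates [7]. Let $\mathbf R^\pi(\mathbf Q)\in\mathbb R^L$ be the tuple of the users' total rates. It lies in $\mathcal F$. Orders that decode user by user give the corner points, whatever $\mathbf Q$ is.

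### B. Dominant face achievability

**Theorem 1.** *Assume one of the following.*

*(a) $\mathbb F=\mathbb C$ and $t_l\ge L$ for every $l$.*

*(b) $\mathbb F=\mathbb R$ and, for every $l$, $t_l$ is a positive multiple of a power of two that is at least $l$.*

*Then, for any channel matrices and any $\mathbf R\in\mathcal F$, there are $\mathbf Q\in\mathcal G$ and an order $\pi$ with $\mathbf R^\pi(\mathbf Q)=\mathbf R$.*

We first assign priorities to the streams so that time sharing is needed only between tied streams. We then find a rotation for which the ties have no effect on the rates.

Fix real numbers $b_1,\dots,b_N$ that are linearly independent over $\mathbb Q$. For $\mathbf s\in\mathbb R^L$, give stream $i$ the priority

$$\tau_i(\mathbf s)=s_{o(i)}+b_i .$$

An order is *sorted for* $\mathbf s$ if it decodes the streams by nondecreasing priority. A *pair* means $(i,j)$ with $o(i)<o(j)$. A set $S$ of pairs is *compatible* if some $\mathbf s$ satisfies $\tau_i(\mathbf s)=\tau_j(\mathbf s)$ for all $(i,j)\in S$. By the independence of the $b_i$, a compatible set contains at most one pair for any two given users.

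If $S$ is incompatible, the vector $(\tau_i-\tau_j)_{(i,j)\in S}$ ranges over an affine subspace that misses the origin. There are finitely many sets $S$. We can therefore fix $\delta$ with $0<\delta\le\min_{i\ne j}|b_i-b_j|$ such that

$$\{(i,j):|\tau_i(\mathbf s)-\tau_j(\mathbf s)|<\delta\}\ \text{ is compatible for every }\mathbf s. \tag{4}$$

Let $\mathbb T\subset\mathcal G$ be the subgroup of diagonal matrices $\boldsymbol\Lambda=\operatorname{diag}(\lambda_i)$, acting on $\mathcal G$ from the right.

**Lemma 1.** *Let $\mathbf R\in\mathcal F$ and $\epsilon>0$. There is a continuous $\mathbb T$-invariant map $\mathbf s:\mathcal G\to\mathbb R^L$ such that, for every $\mathbf Q$, the point $\mathbf R$ is within $\epsilon$ of*

$$\operatorname{conv}\{\mathbf R^\pi(\mathbf Q):\pi\text{ is sorted for }\mathbf s(\mathbf Q)\}.$$

*Proof:* Consider the convex function

$$\Phi_{\mathbf Q}(\mathbf s)=\max_\pi\sum_i\tau_i(\mathbf s)\,r_i^\pi(\mathbf Q).$$

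Exchanging two adjacent streams preserves the sum of their rates and all other rates. By (3), it does not decrease the rate of the stream moved later. Hence every sorted order attains the maximum.

An order sorted for a point sufficiently near $\mathbf s$ is also sorted for $\mathbf s$. Near $\mathbf s$, the maximum may thus be restricted to the orders sorted for $\mathbf s$. The subdifferential is therefore

$$\partial\Phi_{\mathbf Q}(\mathbf s)=\operatorname{conv}\{\mathbf R^\pi(\mathbf Q):\pi\text{ is sorted for }\mathbf s\}.$$

Put $M=(\max_i|b_i|)\sum_lR_l$. Then $\Phi_{\mathbf Q}(\mathbf 0)\le M$. Since $\mathbf R$ is a convex combination of corner points, we also have $\Phi_{\mathbf Q}(\mathbf s)\ge\mathbf s^T\mathbf R-M$. For $\eta>0$, let $\mathbf s(\mathbf Q)$ be the unique minimizer of

$$\Phi_{\mathbf Q}(\mathbf s)-\mathbf s^T\mathbf R+\tfrac\eta2\|\mathbf s\|^2 .$$

Comparison with $\mathbf s=\mathbf 0$ gives $\|\mathbf s(\mathbf Q)\|\le2\sqrt{M/\eta}$. This bound and uniqueness imply continuity in $\mathbf Q$. The map is $\mathbb T$-invariant because (3) is.

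At the minimizer, $\mathbf R-\eta\,\mathbf s(\mathbf Q)\in\partial\Phi_{\mathbf Q}(\mathbf s(\mathbf Q))$. As $\eta\|\mathbf s(\mathbf Q)\|\le2\sqrt{M\eta}$, a small $\eta$ proves the lemma. ∎

We next measure the correlation between nearly tied streams. Let $\boldsymbol\Pi_\mu$ be the orthogonal projector with kernel $\operatorname{span}\{\mathbf v_k:\tau_k>\mu\}$. For a pair $(i,j)$, put

$$\zeta_{ij}(\mathbf s,\mathbf Q)=\int_{\min(\tau_i,\tau_j)}^{\min(\tau_i,\tau_j)+\delta}\mathbf v_i^H\boldsymbol\Pi_\mu\mathbf v_j\,d\mu . \tag{5}$$

**Lemma 2.** *The function $\zeta_{ij}$ is continuous and vanishes when $|\tau_i-\tau_j|\ge\delta$. If all $\zeta_{ij}$ vanish at $(\mathbf s,\mathbf Q)$, then all orders sorted for $\mathbf s$ give the same rates.*

*Proof:* The $\mathbf v_k$ are linearly independent, so the integrand is continuous in $(\mathbf s,\mathbf Q)$ unless $\mu$ equals some $\tau_k$. It is bounded, and continuity follows by dominated convergence. If $|\tau_i-\tau_j|\ge\delta$, the vector of larger priority lies in $\ker\boldsymbol\Pi_\mu$ throughout the open interval of integration.

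Now suppose all $\zeta_{ij}$ vanish. Fix a stream $i$ and define

$$\mathcal W=\operatorname{span}\{\mathbf v_j:j\ne i,\ \tau_j\ge\tau_i\},\quad \mathcal W_0=\operatorname{span}\{\mathbf v_j:\tau_j\ge\tau_i+\delta\},\quad \mathbf E=\int_{\tau_i}^{\tau_i+\delta}\boldsymbol\Pi_\mu\,d\mu .$$

Every generator $\mathbf v_j$ of $\mathcal W$ satisfies $\mathbf v_i^H\mathbf E\mathbf v_j=0$. If $o(j)\ne o(i)$, this number is one of the values (5) or its conjugate. If $o(j)=o(i)$, then $\tau_j\ge\tau_i+\delta$ and $\mathbf E\mathbf v_j=\mathbf 0$.

For $\tau_i<\mu<\tau_i+\delta$ we have $\mathcal W_0\subseteq\ker\boldsymbol\Pi_\mu\subseteq\mathcal W$, and the first inclusion is an equality near the right endpoint. Thus $\mathbf E$ is positive semidefinite, has kernel $\mathcal W_0$, and maps $\mathcal W$ into itself. It follows that $\mathbf E\mathcal W=\mathcal W\cap\mathcal W_0^\perp$.

The vector $\mathbf v_i$ is orthogonal to this space, so $\operatorname{dist}(\mathbf v_i,\mathcal W)=\operatorname{dist}(\mathbf v_i,\mathcal W_0)$. In any sorted order, the span in (3) lies between $\mathcal W_0$ and $\mathcal W$. Hence $r_i^\pi$ is the same for all sorted orders. ∎

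The ranks enter only through the following Borsuk–Ulam type statement.

**Lemma 3.** *Assume (a) or (b) of Theorem 1. For each pair, let $\zeta_{ij}:\mathcal G\to\mathbb F$ be continuous, with*

$$\zeta_{ij}(\mathbf Q\boldsymbol\Lambda)=\bar\lambda_i\lambda_j\,\zeta_{ij}(\mathbf Q)\quad\text{for all }\boldsymbol\Lambda\in\mathbb T. \tag{6}$$

*If $\{(i,j):\zeta_{ij}(\mathbf Q)\ne0\}$ is compatible for every $\mathbf Q$, then the $\zeta_{ij}$ have a common zero.*

*Proof in case (a):* Assign to the streams $i$ of user $l$ the $t_l$ distinct $t_l$-th roots of unity $\omega_i$. For a parameter $x\in\mathbb C^L$, put $\xi_i=\omega_ix_{o(i)}$. Let $\iota_i$ denote contraction with the vector field on $\mathcal G$ that rotates the phase of column $i$. On complex differential forms of mixed degree, define the Cartan differential [13, Ch. 7]

$$D=d-\sum_i\xi_i\iota_i .$$

It is an antiderivation, and $D^2=0$ on $\mathbb T$-invariant forms. Integration over $\mathcal G$ takes the top-degree part of a form. A contraction has no such part, so Stokes' theorem gives $\int_{\mathcal G}D\psi=0$ for every $\psi$.

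*Step 1: a test form.* We construct an invariant form $\Gamma$ with

$$\int_{\mathcal G}\Gamma=I_0\ne0,\qquad D\Gamma=\sum_lx_l^{t_l}\,\Gamma_l, \tag{7}$$

where $I_0$ is independent of $x$ and the forms $\Gamma,\Gamma_l$ are polynomial in $x$.

Fix $l$. Let $\theta=\mathbf Q_l^{-1}d\mathbf Q_l$ and $X=\sqrt{-1}\,\operatorname{diag}(\xi_i:o(i)=l)$. Then $D\theta=-\theta^2-X$. The matrix of even forms $F_\mu=(1-\mu)(X-\mu\theta^2)$ therefore satisfies

$$\partial_\mu F_\mu=D\theta+2\mu\theta^2,\qquad DF_\mu=-\mu(\theta F_\mu-F_\mu\theta).$$

These identities and the graded cyclicity of the trace give

$$D\operatorname{tr}(\theta F_\mu^{m-1})=\operatorname{tr}\big((D\theta+2\mu\theta^2)F_\mu^{m-1}\big)=\tfrac1m\,\partial_\mu\operatorname{tr}F_\mu^m .$$

Hence the Chern–Simons forms $\gamma_{l,m}=m\int_0^1\operatorname{tr}(\theta F_\mu^{m-1})\,d\mu$ obey $D\gamma_{l,m}=-\operatorname{tr}X^m$. By the choice of the $\omega_i$, this is zero for $1\le m<t_l$ and a constant multiple of $x_l^{t_l}$ for $m=t_l$. The forms are invariant, because $\mathbb T$ conjugates $\theta$ and commutes with $X$.

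Let $\Gamma$ be the wedge product of all $\gamma_{l,m}$ with $1\le l\le L$ and $1\le m\le t_l$. The Leibniz rule gives the second part of (7).

The highest-degree part of $\gamma_{l,m}$ is a nonzero constant times $\operatorname{tr}\theta^{2m-1}$. These degrees add up to $\sum_lt_l^2=\dim\mathcal G$, so only these parts contribute to $\int\Gamma$. It is classical that $H^*(U(n);\mathbb C)$ is the exterior algebra on the classes of $\operatorname{tr}\theta^{2m-1}$, $1\le m\le n$ [14]. Their product thus has nonzero integral, which proves (7).

*Step 2: an identity between rational functions.* Suppose there is no common zero. By compactness we may rescale so that $\max_{(i,j)}|\zeta_{ij}|\ge5$ everywhere. Smooth approximation followed by averaging over $\mathbb T$ gives smooth functions $\tilde\zeta_{ij}$ that satisfy (6) and $|\tilde\zeta_{ij}-\zeta_{ij}|<1$. Take a smooth function $\chi$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$, and put

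$$\alpha_{ij}=\chi(|\tilde\zeta_{ij}|)\operatorname{Im}\frac{d\tilde\zeta_{ij}}{\tilde\zeta_{ij}} .$$

This is a smooth invariant one-form supported in $\{\zeta_{ij}\ne0\}$. On the open set $\{|\tilde\zeta_{ij}|>3\}$ it is closed, and (6) gives $D\alpha_{ij}=-(\xi_j-\xi_i)$ there. These open sets cover $\mathcal G$. Consequently, whenever $|x_1|,\dots,|x_L|$ are distinct,

$$\bigwedge_{(i,j)}\Big(1+\frac{D\alpha_{ij}}{\xi_j-\xi_i}\Big)=0\quad\text{on }\mathcal G. \tag{8}$$

Expand (8) as a sum over sets $S$ of pairs. The term of an incompatible $S$ vanishes, since the supports of its factors have empty intersection.

For nonempty $S$ we have $\bigwedge_SD\alpha_{ij}=D\psi_S$, where the odd form $\psi_S$ is obtained by deleting $D$ from one factor. By integration by parts and (7),

$$p_S(x):=\int_{\mathcal G} D\psi_S\wedge\Gamma=\int_{\mathcal G}\psi_S\wedge D\Gamma$$

is a polynomial in the ideal $\mathcal I=(x_1^L,\dots,x_L^L)$. This is where $t_l\ge L$ is used. Multiplying (8) by $\Gamma$ and integrating gives

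$$I_0+\sum_{S\ne\emptyset\ \text{compatible}}\frac{p_S(x)}{\prod_{(i,j)\in S}(\xi_j-\xi_i)}=0. \tag{9}$$

*Step 3: averaging.* Choose $x$ at random. Its moduli are a uniform permutation of $1,\dots,L$, and its phases are uniform, independent of each other and of the moduli. We show that every fraction in (9) has mean zero.

Fix a compatible $S$ and a vector $\mathbf s$ that witnesses its compatibility. On the $\mathbb Q$-span of the $b_i$ and $s_l$, choose a real-valued $\mathbb Q$-linear map $h$ with $h(b_i)=\arg\omega_i$. Put $\nu_l=\exp(\sqrt{-1}\,h(s_l))$. Then

$$\nu_{o(i)}\omega_i=\nu_{o(j)}\omega_j\quad\text{for all }(i,j)\in S.$$

The substitution $x_l\mapsto\nu_lx_l$ preserves $\mathcal I$ and the law of $x$. It turns each factor $\xi_j-\xi_i$ into a nonzero multiple of $x_{o(j)}-x_{o(i)}$. No such difference occurs twice, so the denominator now divides $\Delta=\prod_{l<k}(x_k-x_l)$. The mean of the fraction is thus $\mathbb E[p/\Delta]$ for some $p\in\mathcal I$.

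Both $\mathcal I$ and the law of $x$ are invariant under permutations, so we may replace $p$ by its antisymmetrization. Then $p/\Delta$ is a polynomial, and its mean is its constant term $a_0$. The part of $p$ of degree $\binom L2$ is $a_0\Delta$, and it belongs to $\mathcal I$. No exponent in $\Delta$ exceeds $L-1$, so $a_0=0$.

Taking means in (9) now gives $I_0=0$, a contradiction. ∎

*Proof in case (b):* For users $l<k$, let $Z_{lk}$ be the sum of the $\zeta_{ij}$ with $o(i)=l$ and $o(j)=k$. At most one summand is nonzero at any point. It therefore suffices to find a common zero of the $Z_{lk}$.

Let $w_l\in H^1(O(t_l)/\{\pm\mathbf I\};\mathbb Z_2)$ be the class of the double cover by $O(t_l)$. By (6), $Z_{lk}$ is odd in $\mathbf Q_l$ and in $\mathbf Q_k$, and even in the other blocks. It is thus a section of a line bundle over $\prod_lO(t_l)/\{\pm\mathbf I\}$ with first Stiefel–Whitney class $w_l+w_k$.

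If there were no common zero, the top class $\prod_{l<k}(w_l+w_k)$ of the direct sum of these bundles would vanish [15]. Its Künneth component of multidegree $(0,1,\dots,L-1)$ is $\prod_lw_l^{l-1}$. So it remains to show that $w_l^{q-1}\ne0$ whenever $q$ is a power of two dividing $t_l$.

This fact is known [16], [17], and the argument is short. The space $O(t_l)/\{\pm\mathbf I\}$ is homotopy equivalent to the orthonormal frame bundle of the sum of $t_l$ tautological line bundles over $\mathbb{RP}^\infty$. The class $w_l$ is the pullback of the generator $w$. This frame bundle is a tower of sphere bundles whose mod 2 Euler classes are the pullbacks of $\binom{t_l}{j}w^j$, for $j=t_l,\dots,1$. These vanish for $j<q$. By the Gysin sequence, pullback is injective in degrees below $q$. ∎

*Proof of Theorem 1:* Given $\epsilon>0$, take $\mathbf s(\cdot)$ from Lemma 1. The functions $\mathbf Q\mapsto\zeta_{ij}(\mathbf s(\mathbf Q),\mathbf Q)$ satisfy the hypotheses of Lemma 3, by (4), (5) and Lemma 2. At a common zero, Lemma 2 reduces the convex hull in Lemma 1 to a single point. Hence some $\mathbf R^\pi(\mathbf Q)$ is within $\epsilon$ of $\mathbf R$. The set of all tuples $\mathbf R^\pi(\mathbf Q)$ is compact, so it contains $\mathbf R$. ∎

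**Remark 1.** The hypothesis concerns ranks, and optimal covariances can have low rank. They have full rank when $[\mathbf H_1\cdots\mathbf H_L]$ has full column rank and $P$ is large, since otherwise the sum rate would lose a degree of freedom. For such complex channels with $t\ge L$, every rate tuple of maximal sum in the capacity region is attained.

### C. Case study: two users

For two users the rank condition can be weakened, and the rotations are explicit.

**Theorem 2.** *Let $L=2$, over either field, with $t_1,t_2\ge1$ and $(t_1,t_2)\ne(1,1)$. Then every point of $\mathcal F$ equals $\mathbf R^\pi(\mathbf Q)$ for some $\mathbf Q$ and $\pi$.*

*Proof:* Assume $m=t_1\ge t_2$, so $m\ge2$. Let $\mathcal V_l$ be the span of the columns of $\mathbf V$ owned by user $l$. It does not depend on $\mathbf Q$.

The singular value decomposition gives orthonormal bases $(\mathbf e_i)$ of $\mathcal V_1$ and $(\mathbf f_j)$ of $\mathcal V_2$ with $\mathbf e_j^H\mathbf f_j=\rho_j$ and $\mathbf e_i^H\mathbf f_j=0$ for $i\ne j$. Here $1>\rho_1\ge\dots\ge\rho_m\ge0$, with $\rho_i=0$ for $i>t_2$. Put

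$$d_i=-\kappa\log(1-\rho_i^2),\qquad d=\sum_id_i,\qquad C_l=\kappa\log|\mathbf I+\mathbf H_l\mathbf K_l\mathbf H_l^H|.$$

Then $\kappa\log|\mathbf J|=C_1+C_2-d$, so $\mathcal F=\{(C_1-g,\ C_2-d+g):0\le g\le d\}$.

Consider any list that interleaves an orthonormal basis of $\mathcal V_1$ with one of $\mathcal V_2$. By QR decomposition, choose $\mathbf Q_l$ so that, for every $k$, the first $k$ columns of user $l$ span the same space as its first $k$ listed vectors. Decode in the reverse of the list order. The change of basis within each user is triangular, so (3) gives

$$R_l=C_l+\kappa\log\prod(\text{squared Gram–Schmidt lengths of user }l\text{'s listed vectors}).$$

Fix $1\le k\le\min(t_2,m-1)$ and $\phi\in[0,\pi/2]$. Put $\mathbf e=\cos\phi\,\mathbf e_k+\sin\phi\,\mathbf e_m$ and $\mathbf e'=-\sin\phi\,\mathbf e_k+\cos\phi\,\mathbf e_m$. Use the list

$$\mathbf f_1,\dots,\mathbf f_{k-1},\quad(\mathbf e_i)_{i\ne k,m},\quad\mathbf e,\ \mathbf f_k,\ \mathbf e',\quad\mathbf f_{k+1},\dots,\mathbf f_{t_2}.$$

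The squared Gram–Schmidt length of $\mathbf e_i$ is $1-\rho_i^2$ for $i<k$ and $1$ for $k<i<m$. The vectors $\mathbf e,\mathbf f_k,\mathbf e'$ are orthogonal to everything listed before $\mathbf e$. Their squared Gram–Schmidt lengths are

$$1,\qquad1-\rho_k^2\cos^2\phi,\qquad\frac{1-\rho_k^2}{1-\rho_k^2\cos^2\phi}.$$

Therefore $g=d_1+\dots+d_k+\kappa\log(1-\rho_k^2\cos^2\phi)$. As $k$ and $\phi$ vary, this covers $[0,d-d_m]$.

If $t_2<m$, then $d_m=0$ and we are done. If $t_2=m$, exchanging the users also covers $[d_m,d]$. The two intervals cover $[0,d]$ because $2d_m\le d$. ∎

**Corollary 1.** *Let $L=2$. If no covariance pair that achieves the sum capacity has ranks $(1,1)$, then rotations and SIC achieve the entire capacity region.*

*Proof:* A Pareto-optimal point lies on the dominant face of some covariance pair. If it is a corner, ordinary SIC attains it. Otherwise it is interior to a segment of slope $-1$ in the convex capacity region. A supporting line at the point must contain that segment, so the pair achieves the sum capacity. Both ranks are positive because the face is not a single point, and Theorem 2 applies. ∎

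**Remark 2.** Viewing a complex channel as a real one doubles the ranks. With separate in-phase and quadrature codebooks, Theorem 2 therefore gives the entire capacity region of every complex two-user MIMO MAC.

## IV. Lower Bounds on the Number of Streams

The bounds in this section concern the rate expressions (2) and (3), optimized over all covariances and precoders, without precoding across channel uses. We first show that integer combinations do not help when the individual streams are weak.

**Lemma 4.** *The rates (2) satisfy $\sum_ir_i\le\kappa\log|\mathbf J|$. If every $2\times2$ principal submatrix of $\mathbf J$ has eigenvalues at most $2$, then some order $\pi$ has $r_i\le r_i^\pi$ for all $i$.*

*Proof:* Reveal the zero-rate streams to the receiver, and discard each equation that then depends linearly on earlier ones. This does not decrease the other rates or increase $|\mathbf J|$. It leaves a nonsingular integer matrix on the remaining streams. The revealed streams can be placed first in $\pi$, so we may assume that all rates are positive.

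Choose a bijection $i\mapsto j(i)$ with $a_{j(i),i}\ne0$. We have

$$\prod_j\sigma_j^2=\frac{|\mathbf A\mathbf A^H|\prod_i\beta_i^2}{|\mathbf J|}\ge\frac{\prod_i\beta_i^2}{|\mathbf J|}.$$

Summing the bounds $r_i\le\kappa\log(\beta_i^2/\sigma_{j(i)}^2)$ proves the first claim.

For the second claim, suppose inductively that the first $j-1$ equations involve exactly $j-1$ streams, and hence determine them. Equation $j$ must involve a new stream. Suppose it involves two new streams $i$ and $k$, with $\beta_i\le\beta_k$. Given $\mathbf y$ and all other streams, $(c_i,c_k)$ has covariance $(\mathbf J_{\{i,k\}})^{-1}\succeq\mathbf I/2$. Thus

$$\sigma_j^2\ge(\beta_i^2+\beta_k^2)/2\ge\beta_i^2,$$

which contradicts $r_i>0$.

Each equation therefore introduces exactly one stream $i$, and this defines an order $\pi$. Since $\sigma_j^2=|a_{ji}|^2\beta_i^2\operatorname{Var}(c_i\mid\mathbf y,\text{earlier streams})$, we get $r_i\le r_i^\pi$. ∎

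**Theorem 3.** *Over either field, let there be $L\ge2$ users with $t$ antennas each. In each case below there is a channel whose sum capacity $C_{\rm sum}$ is achieved only by $\mathbf K_l=\mathbf I_t$, and whose capacity region contains $\mathbf R^*=(C_{\rm sum}/L,\dots,C_{\rm sum}/L)$, with the stated property.*

*(a) If $t<L$, then $\mathbf R^*$ is outside the closure of the region achieved by (3).*

*(b) If $(1+L/2)^t<(3/2)^L$, or if $(t,L)=(2,3)$, then $\mathbf R^*$ is outside the closure of the region achieved by (2), over all integer matrices and scalings.*

*Proof:* Let $P=t$ and $q,\varepsilon>0$. With $\mathbf g_l$ the $l$-th standard basis vector of $\mathbb R^L$, put

$$\mathbf H_l=\begin{bmatrix}\sqrt{(1+\varepsilon)q}\;\mathbf I_t\\ \sqrt\varepsilon\;\mathbf g_l\otimes\mathbf I_t\end{bmatrix}.$$

The matrix $[\mathbf H_1\cdots\mathbf H_L]$ has full column rank, so the sum-rate bound in (1) is strictly concave and increasing in the covariances. It is unchanged when all covariances are conjugated by a common unitary matrix. Its unique maximizer is therefore $\mathbf K_l=\mathbf I_t$. By symmetry and convexity, $\mathbf R^*$ lies on the corresponding dominant face. For these covariances,

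$$\mathbf J=(1+\varepsilon)\,\mathbf Q^H\big[(\mathbf I_L+q\mathbf 1\mathbf 1^T)\otimes\mathbf I_t\big]\mathbf Q,\qquad R_l^*=\kappa t\log(1+\varepsilon)+\frac{\kappa t}{L}\log(1+Lq).$$

Pad precoders of lower rank with zero columns, and allow all $t\times t$ precoders that meet the power constraint. The resulting set of SIC tuples is compact. If $\mathbf R^*$ is in the closure of the SIC region, some such tuple dominates it. That tuple must equal $\mathbf R^*$ and use $\mathbf K_l=\mathbf I_t$.

For every $\mathbf Q$, the stream $i$ decoded last has rate $\kappa\log J_{ii}=\kappa\log[(1+\varepsilon)(1+q)]$. Every stream $k$ has at least the rate it would have if decoded first, namely

$$-\kappa\log[\mathbf J^{-1}]_{kk}=\kappa\log\frac{(1+\varepsilon)(1+Lq)}{1+(L-1)q}.$$

The owner of the last stream has total rate $R_l^*$, which forces

$$(1+q)\Big(\frac{1+Lq}{1+(L-1)q}\Big)^{t-1}\le(1+Lq)^{t/L}. \tag{10}$$

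In particular, $(1+q)^L\le(1+Lq)^t$. If $t<L$, this fails for large $q$, which proves (a).

For (b), we choose $q<1/2$ violating (10). If $(1+L/2)^t<(3/2)^L$, any $q$ close enough to $1/2$ works. If $(t,L)=(2,3)$, then (10) reads $(1+q)^3(1+3q)\le(1+2q)^3$. This fails for all $q>0$, because the left side exceeds the right by $2q^3+3q^4$.

Now choose $\varepsilon$ with $(1+\varepsilon)(1+2q)<2$. At $\mathbf K_l=\mathbf I_t$, all $2\times2$ principal submatrices of $\mathbf J$ have eigenvalues at most this number, for every $\mathbf Q$.

Suppose a sequence of points achieved by (2) converges to $\mathbf R^*$. By the first part of Lemma 4 and uniqueness of the maximizer, the covariances converge to $\mathbf I_t$. The second part of Lemma 4 then applies to all but finitely many members of the sequence. Hence $\mathbf R^*$ is in the closure of the SIC region, which implies (10), a contradiction. ∎

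Theorems 1 and 3(a) together give an exact threshold.

**Corollary 2.** *Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ and $t$ be a power of two. Rotations and SIC cover the dominant face for all $L$-user channels and all covariances of rank $t$ if and only if $t\ge L$.*

## V. Numerical Example

Table I of [3] uses the real channel

$$\mathbf H_1=\begin{bmatrix}1.3&1.2\\1.3&1.8\end{bmatrix},\qquad\mathbf H_2=\begin{bmatrix}1.4&1.2\\1.2&1.9\end{bmatrix}.$$

The test for the serial scheme fails there at every listed power from 6 dB to 24 dB. The test for CFMA-PCS fails at 8, 22 and 24 dB.

Put $\mathbf T=\mathbf H_2^{-1}\mathbf H_1$ and $\mathbf M=(\mathbf H_2^T\mathbf H_2)^{-1}$. Maximizing the sum rate amounts to maximizing $|\mathbf M+\mathbf T\mathbf K_1\mathbf T^T+\mathbf K_2|$. The largest singular value $\sigma$ of $\mathbf T$ is simple, with $\sigma^2\approx0.9765$. Let $\mathbf u$ and $\mathbf v$ be its left and right singular vectors.

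The matrix inside the determinant has trace at most $2w:=\operatorname{tr}\mathbf M+(1+\sigma^2)P$. Its determinant is therefore at most $w^2$, with equality exactly when

$$\mathbf K_1=P\mathbf v\mathbf v^T,\qquad\mathbf K_2=w\mathbf I-\mathbf M-\sigma^2P\,\mathbf u\mathbf u^T .$$

This $\mathbf K_2$ has trace $P$. With rounded coefficients, the squared difference of its eigenvalues is $0.954P^2-10.19P+29.54$. This is less than $P^2$ for all $P\ge3$, so $\mathbf K_2$ is positive definite and the unique optimal pair has ranks $(1,2)$.

By Corollary 1, CFMA-PCS with rotations achieves the entire capacity region of this channel for every $P\ge3$, that is, from about 4.8 dB upward.

## VI. Conclusion

With rotated precoders, CFMA-PCS covers the whole dominant face under a condition on the covariance ranks alone. For complex channels, rank $L$ is sufficient, and it is the smallest common rank that guarantees this under successive cancellation. For two users, only the case of two rank-one covariances is exceptional.

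Three questions remain open. We do not know whether the divisibility condition is needed for real channels. With general integer combinations and $L\ge4$, we place the complex threshold only between order $L/\log L$ and $L$. Finally, the proof for three or more users is nonconstructive, and it gives no efficient way to compute the rotations.

## References

[1] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[2] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[3] L. Zhang, J. Evans, and J. Zhu, "Compute-forward multiple access for Gaussian MIMO channels," arXiv:2409.06110, 2024.

[4] B. Nazer, V. R. Cadambe, V. Ntranos, and G. Caire, "Expanding the compute-and-forward framework: Unequal powers, signal levels, and multiple linear combinations," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, 2016.

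[5] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, no. 2, 1996.

[6] A. J. Grant, B. Rimoldi, R. L. Urbanke, and P. A. Whiting, "Rate-splitting multiple access for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, 2001.

[7] M. K. Varanasi and T. Guess, "Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel," in *Proc. Asilomar Conf.*, 1997.

[8] D. Calabuig, R. H. Gohary, and H. Yanikomeroglu, "Optimum transmission through the multiple-antenna Gaussian multiple access channel," arXiv:1511.05012, 2015.

[9] M. Umer, M. A. Mohsin, A. Bilal, and J. M. Cioffi, "Canonical optimization for MIMO MAC design," arXiv:2605.03214, 2026.

[10] Y. Jiang, W. W. Hager, and J. Li, "The generalized triangular decomposition," *Math. Comp.*, vol. 77, 2008.

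[11] A. Khina, I. Livni, A. Hitron, and U. Erez, "Joint unitary triangularization for Gaussian multi-user MIMO networks," arXiv:1306.4350, 2013.

[12] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[13] N. Berline, E. Getzler, and M. Vergne, *Heat Kernels and Dirac Operators*. Springer, 1992.

[14] W. Greub, S. Halperin, and R. Vanstone, *Connections, Curvature, and Cohomology*, vol. III. Academic Press, 1976.

[15] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.

[16] P. F. Baum and W. Browder, "The cohomology of quotients of classical groups," *Topology*, vol. 3, 1965.

[17] S. Gitler and D. Handel, "The projective Stiefel manifolds I," *Topology*, vol. 7, 1968.

[18] E. Fadell and S. Husseini, "An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems," *Ergodic Theory Dynam. Systems*, vol. 8, 1988.

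[19] J. An and D. Ž. Đoković, "Zero patterns and unitary similarity," *J. Algebra*, vol. 324, 2010.

[20] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[21] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, 2004.
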